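\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dm}{D_{\min}}
\allowdisplaybreaks
\title{Distribution-free latent class analysis with weighted responses\\ at the optimal error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The weighted latent class model (WLCM) describes subjects who fall into hidden classes and give real-valued responses whose distribution is unspecified. Its known guarantee is a clustering error that decays polynomially in the signal. Sharp exponential rates have required a known parametric family or light tails. We propose a polynomial-time method that learns a monotone score for every item, and we show that its error is exponentially small. When only the variances are bounded, the method attains the minimax exponent, which we compute exactly. When the unknown item distributions have monotone likelihood ratios, as in all the standard examples of WLCM, the same method attains the Chernoff information, the exponent of an oracle that knows every distribution. For $N$ subjects, $J$ items and a fixed number of classes of comparable sizes, both results hold when each item carries bounded information and the exponent is of larger order than $1+J\log N/N$. For the oracle exponent we prove that the term $J\log N/N$, including the logarithm, is necessary.
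\end{abstract}

\section{Introduction}\label{sec1}
Latent class analysis sorts $N$ subjects into $K$ classes from their responses to $J$ items. Ratings, counts and signed votes are not binary, and their distribution is seldom known. For such data Qing \cite{Qing} introduced the weighted latent class model (WLCM), in which the response matrix $R$ has independent entries and expectation $Z\Theta'$. Here $Z$ records the classes and $\Theta$ is the $J\times K$ item parameter matrix. The main theorem of \cite{Qing} states that spectral clustering with K-means (SCK) satisfies, with probability $1-o((N+J)^{-3})$,
\begin{equation}\label{old}
\begin{gathered}
\hat f=O\Big(\frac{\gamma K^2N_{\max}\max(N,J)\log(N+J)}{\rho^2N_{\min}^2J}\Big),\\
\frac{\|\hat\Theta-\Theta\mathcal P\|_F}{\|\Theta\|_F}=O\Big(\sqrt{\frac{\gamma K\max(N,J)\log(N+J)}{\rho^2N_{\min}J}}\Big).
\end{gathered}
\end{equation}
In these bounds $\hat f$ is the clustering error, $\gamma$ is the largest variance, $\rho=\max|\Theta(j,k)|$, $N_{\min}$ and $N_{\max}$ are the extreme class sizes, and $\mathcal P$ is a permutation matrix. The theorem assumes an entrywise bound on the noise, and its proof uses $\sigma_K(\Theta)\gtrsim\rho\sqrt J$.

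Exponential rates are known under more restrictive distributional assumptions. Let $d$ be the smallest distance between two columns of $\Theta$. For sub-Gaussian noise with parameter $\sigma$, Giraud and Verzelen \cite{GV} obtained exponential bounds, and Zhang and Zhou \cite{ZZ} obtained the exponent $d^2/(8\sigma^2)$. Ndaoud \cite{Nd} and Chen and Yang \cite{CY} found the sharp exponent for Gaussian noise in high dimensions. Lyu, Chen and Gu \cite{LCG} treated Bernoulli, Binomial and Poisson responses. For binary responses with probabilities bounded away from $0$ and $1$, Lyu and Gu \cite{LG} reached a likelihood-based exponent; for fixed $K$ they need $d^2\gg J\sqrt{\log N/N}$. Dreveton et al.\ \cite{Dr} identified the Chernoff information as the general lower bound. They attained it for Laplace mixtures and for known exponential families, given a good initialization and an exponent of larger order than $J$. Closest in aim is the work of Xu, Jog and Loh \cite{XJL} on weighted networks, which adapts to two unknown smooth densities shared by all edges. In WLCM there are $JK$ unknown distributions, and each is observed at most $N$ times.

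These results leave two questions open. What is the best error when only means and variances are specified? Can a method that does not know the distribution match one that does? Our contributions are the following.
\begin{itemize}
\item Algorithm. We propose monotone score clustering (MSC), which runs in polynomial time and is told nothing about the response distribution.
\item Theoretical property. Theorem \ref{main} is a non-asymptotic exponential bound. It needs no bound on the noise, no rank condition on $\Theta$, and no initialization. If $\rho^2=O(\gamma)$, then wherever (\ref{old}) gives $\hat f\to0$, MSC gives $\hat f=0$ and estimates $\Theta$ as if the classes were known.
\item Optimality. Under a variance bound alone, the minimax exponent is
\[
I_{\rm var}=\frac12\min_{k\ne l}\sum_{j=1}^J\log\Big(1+\frac{(\Theta(j,k)-\Theta(j,l))^2}{4\gamma}\Big),
\]
and MSC attains it. Under monotone likelihood ratios MSC attains the Chernoff information. For a fixed number of classes of comparable sizes this needs a signal of larger order than $1+J\log N/N$, and Theorem \ref{lower} shows that no method can do with a signal of order $J\log N/N$.
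\end{itemize}
Section \ref{sec2} sets up the model and Section \ref{sec3} presents the method. Section \ref{sec4} gives the results and examples, and Section \ref{sec5} concludes. The proofs are in the Appendix.

We write $[m]=\{1,\dots,m\}$, $M'$ for a transpose, $\|v\|$ for the Euclidean norm, and $\|M\|_{2\to1}=\max_{\|v\|=1}\|Mv\|_1$. For a measure $\mu$ we write $\mu\phi=\int\phi\,d\mu$. The functions $\phi_+$ and $\phi_-$ are the positive and negative parts of $\phi$, and $\mathrm{clip}_b$ is the projection onto $[-b,b]$. Monotone means nondecreasing or nonincreasing. We set $0/0=0$. The letters $c,C$ denote positive absolute constants unless another dependence is indicated.

\section{Weighted latent class model}\label{sec2}
Let $K\ge2$, let $\ell(i)\in[K]$ be the class of subject $i$, and let $Z(i,k)=1\{\ell(i)=k\}$. Put $\T_k=\{i:\ell(i)=k\}$ and $N_k=|\T_k|$.
\begin{defin}
Let $\mathcal F=(F_{jk})_{j\in[J],k\in[K]}$ be probability distributions on $\mathbb R$. Under WLCM the responses are independent and $R(i,j)\sim F_{j\ell(i)}$. The mean of $F_{jk}$, when it exists, is $\Theta(j,k)$.
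\end{defin}
In \cite{Qing} the $F_{jk}$ are members of one family indexed by the mean. We allow them to be unrelated.

When the variances are finite, put
\[
\delta_{jkl}=\Theta(j,k)-\Theta(j,l),\qquad\gamma_j=\max_k\mathrm{Var}(F_{jk}),\qquad v_j=\gamma_j+\max_{k,l}\delta_{jkl}^2 .
\]
In general, let $f_{jk}$ be densities with respect to a common measure, and put
\begin{gather*}
h_{jkl}^2=\int(\sqrt{f_{jk}}-\sqrt{f_{jl}})^2,\qquad \zeta_{jkl}(t)=-\log\int f_{jk}^{1-t}f_{jl}^t,\\
I^*=\min_{k\ne l}\sup_{0<t<1}\sum_j\zeta_{jkl}(t),\qquad\Lambda=\max_{j,k,l}\zeta_{jkl}(1/2).
\end{gather*}
Thus $I^*$ is the Chernoff information of the closest two classes, and $\Lambda$ measures how informative a single item can be.
\begin{defin}
$\mathcal F$ has monotone likelihood ratios (MLR) if, for all $j,k,l$, the density $dF_{jk}/d(F_{jk}+F_{jl})$ has a monotone version $\mathbb R\to[0,1]$. The direction may depend on $j,k,l$.
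\end{defin}
Our method adds up monotone scores of the responses. The next quantity is the exponent that the Chernoff bound gives for the best rule of this kind. It is defined for every $\mathcal F$.
\begin{defin}
For distributions $P,Q$ on $\mathbb R$ and $t\in[0,1]$, let
\[
\Psi_t(g;P,Q)=-(1-t)\log Pe^{-tg}-t\log Qe^{(1-t)g}.
\]
For $L\ge2$, the monotone information is
\[
I_L=\min_{k\ne l}\ \sup_{t\in[0,1]}\ \sum_{j=1}^J\ \sup_{g\text{ monotone},\ |g|\le L}\Psi_t(g;F_{jk},F_{jl}).
\]
\end{defin}
\begin{prop}\label{info}
(1) If the variances are finite, then
\[
I_L\ge\frac12\min_{k\ne l}\sum_j\min\Big\{\log\Big(1+\frac{\delta_{jkl}^2}{4\gamma_j}\Big),\ L-\log4\Big\}.
\]
(2) If $\mathcal F$ has MLR and $\Lambda<\infty$, then $I_L\ge\big(1-(4\Lambda+2\log L+6)/L\big)I^*$.
\end{prop}
Nishiyama \cite{Ni} showed that two-point distributions minimize the Hellinger distance for given means and variances, and the logarithm in (1) is the resulting value. We need the additional fact that a bounded monotone score achieves it.

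\section{A monotone score method for parameters estimation}\label{sec3}
The inputs are $R$, $K$, a level $L\ge2$, and a positive integer $n\le N_{\min}$. We write $\beta=N/n$, so that $\beta\ge K$.

Suppose first that $\mathcal F$ is known. Then two classes can be compared by Algorithm \ref{test}. By Markov's inequality, each of its two error probabilities is at most $\exp(-(1-t)a-tb)\le e^{1-I_L}$.
\begin{algorithm}[ht]
\caption{\textbf{Ideal comparison of two classes}}\label{test}
\begin{algorithmic}[1]
\Require Distributions $(P_j)_{j\in[J]}$ and $(Q_j)_{j\in[J]}$, the level $L$, and a response vector $x$.
\State Find $t\in[0,1]$ and monotone $g_j$ with $|g_j|\le L$ such that $\sum_j\Psi_t(g_j;P_j,Q_j)$ is within $1$ of its supremum.
\State Set $a=-\sum_j\log P_je^{-tg_j}$ and $b=-\sum_j\log Q_je^{(1-t)g_j}$.
\State Declare $P$ the winner if $\sum_jg_j(x_j)>a-b$, and $Q$ otherwise.
\end{algorithmic}
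\end{algorithm}

In the real case we apply this test to the empirical distributions of a preliminary partition. A few subjects from a distant class can hide the difference between two close classes. We therefore split the subjects from the top down, separating distant classes first. This requires a divergence and a set of features.

\paragraph{The divergence.} Let $\Omega=[J]\times\mathbb R$. Call a function $\phi$ on $\Omega$ monotone if every $\phi(j,\cdot)$ is monotone. For finite measures on $\Omega$ define
\begin{equation}\label{Ddef}
D(\mu,\nu)=\sup_{\phi\text{ bounded, monotone}}\{2(\mu-\nu)\phi-(\mu+\nu)\phi^2\}.
\end{equation}
This is the variational form of the triangular (Le Cam) discrimination, restricted to monotone functions. It is a sum over items, and we use the same symbol for a single item. For $u\in[0,1]^N$, let $\hat\nu_u$ put mass $u_i$ at the point $(j,R(i,j))$ for every $i$ and $j$. For a set $S$ of subjects, $\hat\nu_S$ corresponds to $u=1_S$.

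\paragraph{The features.} Fix a set $S$ of size $s$ and a resolution $M\in[N]$. Let $q_0=1$ and $q_{b+1}=q_b+\lceil q_b/M\rceil$. Let $1=r_0<\dots<r_p=s$ list the $r\in[s]$ for which $r$ or $s+1-r$ is one of the $q_b$. For $0\le a<p$ put $w_a=\min(r_a,s+1-r_{a+1})$. Let $t_{ja}$ be the $r_a$-th smallest response to item $j$ within $S$.

We keep only the pairs $(j,a)$ with $t_{ja}<t_{j,a+1}$. For these, let $\chi_{ja}$ be the continuous function that is $0$ up to $t_{ja}$, is $1$ from $t_{j,a+1}$ on, and is linear in between. The feature matrix $Y=Y_{S,M}$ has entries
\[
Y(i,(j,a))=\chi_{ja}(R(i,j))/\sqrt{w_a},\qquad i\in S.
\]

Let $\mathcal A_S$ be the set of symmetric $A\in[0,2/n]^{S\times S}$ whose row sums are at most $1$ and whose total sum is at least $s-n/8$. Let $\mathcal L_A=\mathrm{diag}(A1)-A$. For every $M\in[N]$ we compute some $A\in\mathcal A_S$ with
\begin{equation}\label{sdp}
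\|\mathcal L_AY\|_{2\to1}\le1+2\min_{\tilde A\in\mathcal A_S}\|\mathcal L_{\tilde A}Y\|_{2\to1}.
\end{equation}
A \emph{candidate} of $S$ is a row of one of these $N$ matrices whose sum is at least $1/2$, rescaled to have sum $1$. Let $\lambda(S)$ be the maximum of $D(\hat\nu_u,\hat\nu_{\tilde u})$ over candidates $u,\tilde u$ of $S$.

\begin{algorithm}[ht]
\caption{\textbf{Top-down partition}}\label{split}
\begin{algorithmic}[1]
\Require The responses of a set $U$ of subjects, $K$ and $n$.
\State Start with the single part $U$, and repeat Steps 2--5 until there are $K$ parts.
\State Take a part $S$ with the largest $\lambda(S)$, and candidates $u,\tilde u$ attaining $\lambda(S)$.
\State Take $\phi$ with $|\phi|\le1$ attaining $D(\hat\nu_u,\hat\nu_{\tilde u})$. Give each $i\in S$ the score $y_i=\sum_j\phi(j,R(i,j))$.
\State Call an open interval admissible if it contains at most $n/4$ scores and each of its two sides contains at least $n/2$. Choose an admissible interval that maximizes $\text{length}\times\sqrt m$, where $m$ is the smaller of the two side counts.
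\State Split $S$ according to whether $y_i$ exceeds the midpoint of this interval.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textbf{Monotone Score Clustering (MSC)}}\label{msc}
\begin{algorithmic}[1]
\Require $R$, $K$, $n$ and $L$.
\Ensure $\hat Z$ and $\hat\Theta$.
\State Run Algorithm \ref{split} on $[N]$ to obtain a reference partition.
\State For each $i$, run Algorithm \ref{split} on $[N]\setminus\{i\}$. For each unordered pair of the resulting parts, apply Algorithm \ref{test} to their empirical item distributions and to $x=R(i,:)$.
\State Find the part that wins all its comparisons, and give $i$ the label of the reference part that overlaps it most. This defines $\hat Z$.
\State Set $\hat\Theta=R'\hat Z(\hat Z'\hat Z)^{-1}$.
\end{algorithmic}
\end{algorithm}
Any step that cannot be carried out returns an arbitrary fixed value.

Every step takes polynomial time. By the $\pi/2$ theorem of Nesterov \cite{Ne} and semidefinite duality, every matrix $X$ satisfies
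\[
\|X\|_{2\to1}^2\le\min\{\mathrm{tr}\,\Gamma:\ \Gamma\text{ diagonal},\ \Gamma\succeq XX'\}\le\tfrac\pi2\|X\|_{2\to1}^2 .
\]
With $X=\mathcal L_AY$ and a Schur complement, (\ref{sdp}) is thus achieved by one semidefinite program in $(A,\Gamma)$. For empirical measures, (\ref{Ddef}) consists of two weighted isotonic regressions per item. Step 4 of Algorithm \ref{split} only needs intervals whose endpoints are scores. In Algorithm \ref{test}, $\Psi_t$ is $2L$-Lipschitz in $t$ and concave in $g$. It therefore suffices to solve two concave programs per item for each $t$ on a grid of mesh $1/(4JL)$.

\begin{rem}
The leave-one-out refinement and the alignment by overlap follow Gao et al.\ \cite{GMZZ}. The set $\mathcal A_S$ is a variant of the relaxation of Peng and Wei \cite{PW}. Working with a Grothendieck-type norm in place of the spectral norm comes from Gu\'edon and Vershynin \cite{GuV}, and controlling all subsets of subjects at once is related to resilience \cite{SCV}. Our analysis weights each mistake by the divergence between the classes involved, as in Gao and Zhang \cite{GZ}.
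\end{rem}

\section{Theoretical properties}\label{sec4}
Let $\hat\T_1,\dots,\hat\T_K$ be the estimated classes. As in \cite{Qing}, the clustering error is the worst relative error over the classes,
\[
\hat f=\min_\pi\max_{k\in[K]}\frac{|\T_k\triangle\hat\T_{\pi(k)}|}{N_k},
\]
where $\pi$ runs over the permutations of $[K]$. We use two measures of separation,
\[
H_1=\min_{k\ne l}\sum_j\frac{\delta_{jkl}^2}{v_j},\qquad H_2=\frac1\beta\min_{k\ne l}\sum_jh_{jkl}^2 .
\]
We set $H_1=0$ if some variance is not finite, and $H_2=0$ if $\mathcal F$ does not have MLR. Let
\[
\omega=e^{3L}K\beta^2\Big(1+\frac{J\log N}N\Big).
\]
\begin{assum}\label{ass}
$H:=\max(H_1,H_2)\ge C_0\,\omega$, where $C_0$ is a sufficiently large absolute constant.
\end{assum}
Let $\Theta^{\rm or}=R'Z(Z'Z)^{-1}$ be the oracle estimator, which averages the responses within the true classes. If all variances are at most $\gamma$, then $\E\|\Theta^{\rm or}-\Theta\|_F^2\le\gamma JK/N_{\min}$.

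\begin{thm}\label{main}
Under WLCM and Assumption \ref{ass}, we have $I_L\ge H/64$, and MSC satisfies
\[
\E\hat f\le\varepsilon:=\exp\big(-I_L+C\sqrt{\omega I_L}\big)\le e^{-I_L/2}.
\]
Moreover, with probability at least $1-N\varepsilon$, there is a permutation matrix $\mathcal P$ such that $\hat Z=Z\mathcal P$ and $\hat\Theta=\Theta^{\rm or}\mathcal P$.
\end{thm}

We first compare this with (\ref{old}). The number of classes and their sizes are unrestricted.
\begin{cor}\label{cor1}
Suppose that $\sigma_K(\Theta)\gtrsim\rho\sqrt J$, that $n\asymp N_{\min}$, and that
\[
\frac{(\gamma+\rho^2)K^2N_{\max}\max(N,J)\log(N+J)}{\rho^2N_{\min}^2J}\to0 .
\]
Then MSC with $L=2$ has $\hat f=0$ with probability $1-o((N+J)^{-3})$, and
\[
\frac{\|\hat\Theta-\Theta\mathcal P\|_F}{\|\Theta\|_F}=O_P\Big(\sqrt{\frac{\gamma K}{\rho^2N_{\min}}}\Big).
\]
\end{cor}
For $\rho^2=O(\gamma)$, the hypothesis says exactly that the first bound in (\ref{old}) tends to zero. Consistency becomes exact recovery, the factor $\sqrt{\max(N,J)\log(N+J)/J}$ disappears from the rate for $\Theta$, and the noise need not be bounded.

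The next two corollaries show that the exponent is sharp. Let $\mathcal Z_n$ be the set of classification matrices with $N_{\min}\ge n$, and assume $N\ge(K+1)n$. Infima are over all estimators.
\begin{cor}[Variance bound only]\label{cor2}
Let $\mathcal V(\Theta,\gamma)$ be the set of all $\mathcal F$ with means $\Theta$ and variances at most $\gamma$. Suppose that $\max_{j,k,l}\delta_{jkl}^2=O(\gamma)$ and $I_{\rm var}\gg K\beta^2(1+J\log N/N)$. Then
\[
\inf_{\hat Z}\ \sup_{Z\in\mathcal Z_n,\ \mathcal F\in\mathcal V(\Theta,\gamma)}\E\hat f=\exp\big(-(1+o(1))I_{\rm var}\big),
\]
and MSC with a large enough fixed $L$ attains this rate.
\end{cor}
If $\max\delta_{jkl}^2=o(\gamma)$, then $I_{\rm var}\sim d^2/(8\gamma)$. The Gaussian exponent then holds with the variance in place of the sub-Gaussian parameter of \cite{ZZ}. If the items carry signals of constant size, then $I_{\rm var}$ is smaller than $d^2/(8\gamma)$ by a constant factor, so Gaussian noise is not least favorable.

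\begin{cor}[Oracle exponent]\label{cor3}
Suppose that $\mathcal F$ has MLR, that $\Lambda=O(1)$, and that $I^*\gg K\beta^3(1+J\log N/N)$. Let $L\to\infty$ slowly enough that $\beta\omega=o(I^*)$. Then MSC satisfies
\[
\sup_{Z\in\mathcal Z_n}\E\hat f\le\exp\big(-(1-o(1))I^*\big).
\]
Every estimator, even one that knows $\mathcal F$, satisfies $\sup_{Z\in\mathcal Z_n}\E\hat f\ge\exp(-(1+o(1))I^*)$.
\end{cor}
The lower bound in Corollary \ref{cor3} is that of \cite{Dr}; the new part is the upper bound. For binary responses and fixed $K$, it replaces the requirement $J\sqrt{\log N/N}$ of \cite{LG} by $J\log N/N$, and it allows probabilities that tend to $0$ or $1$.

For Gaussian responses with a common variance and bounded $\beta$, the exponent $I^*$ is attainable once $I^*\gg1+J/N$ \cite{Nd,CY}. The extra logarithm in Corollary \ref{cor3} is the price of not knowing the distribution.
\begin{thm}\label{lower}
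Let $K=2$ and $n=\lfloor N/3\rfloor$. Let $\mathcal C(I)$ be the set of $\mathcal F$ with MLR, $\Lambda\le1$ and $I^*\ge I$. For every $A_0>0$ there is $c(A_0)>0$ with the following property. If $N\to\infty$, $I\to\infty$ and $I\le A_0J\log N/N$, then eventually
\[
\inf_{\hat Z}\ \sup_{Z\in\mathcal Z_n,\ \mathcal F\in\mathcal C(I)}\E\hat f\ge\exp\big(-(1-c(A_0))I\big).
\]
\end{thm}

In the following examples $\beta=O(1)$, and the algorithm is not told which example it faces.
\begin{Ex}
The \textbf{Bernoulli, Binomial, Poisson, Normal, Exponential and signed} responses of \cite{Qing} are natural exponential families, so they have MLR. For Normal responses $I^*=d^2/(8\sigma^2)$. For Poisson responses
\[
\zeta_{jkl}(t)=(1-t)\Theta(j,k)+t\Theta(j,l)-\Theta(j,k)^{1-t}\Theta(j,l)^t,
\]
and the means may be arbitrarily small. Corollary \ref{cor3} also applies when different items follow different families, or when each item is recorded on an unknown strictly monotone scale.
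\end{Ex}
\begin{Ex}
The \textbf{Uniform} responses $F_{jk}=\mathrm{Uniform}(0,2\Theta(j,k))$ of \cite{Qing} have MLR. With $x_j=\log(\Theta(j,l)/\Theta(j,k))$ we have $\zeta_{jkl}(t)=t(x_j)_++(1-t)(x_j)_-$. Take $K=2$, $J=N$, $\Theta(j,1)=1$ and $\Theta(j,2)=1\pm N^{-3/4}$ with arbitrary signs. Then $d^2/\gamma\to0$, so (\ref{old}) and the sub-Gaussian bounds give nothing. However, $I^*\asymp N^{1/4}$, and MSC recovers all classes with probability at least $1-\exp(-cN^{1/4})$ for large $N$.
\end{Ex}
\begin{Ex}
Responses with additive \textbf{Student $t_3$} noise do not have MLR and have no exponential moment. They are covered through $H_1$, and Corollary \ref{cor2} gives the exponent $I_{\rm var}$ with $\gamma=3$.
\end{Ex}

\section{Conclusion and future work}\label{sec5}
We replaced the polynomial error bound for WLCM by an exponential one. A single method attains the minimax exponent under a variance bound and the oracle exponent under monotone likelihood ratios. In the second case, for bounded $\beta$, its signal requirement has the optimal dependence on $J$ and $N$.

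Several questions remain. First, we do not determine the optimal exponent when the signal is $O(J\log N/N)$; in that range the Gaussian and sub-Gaussian results \cite{GV,ZZ,Nd,CY} cover cases that ours do not. Second, $I_L$ caps the contribution of each item. With few items and $\rho^2\gg\gamma$, the bound (\ref{old}) can be informative while Assumption \ref{ass} fails. Third, MSC needs the inputs $n$ and $L$ and is much more expensive than SCK, and we have not studied it numerically. Finally, we do not claim that the dependence on $K$ and $\beta$ is optimal.

\appendix
\section{Proofs under WLCM}
\subsection{Proof of Proposition \ref{info}}
Fix $j,k,l$ and write $P=F_{jk}$ and $Q=F_{jl}$.

(1) If $\delta=\delta_{jkl}=0$, take $g=0$. Otherwise let $\gamma'$ be the smallest number at least $\gamma_j$ with $1+\delta^2/(4\gamma')\le e^L/4$. After an affine change of variable, $P$ and $Q$ have means $m>0$ and $-m$ and second moments at most $1$, where $r^2:=1-m^2=(1+\delta^2/(4\gamma'))^{-1}$. Let
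\[
q(x)=\frac{(1+mx)^2+r^2}{2r}.
\]
Then $\int q(x)\,dQ\le r$ and $\int q(-x)\,dP\le r$. Also $q\ge r/2$, and $q(x)q(-x)\ge1$ by the Cauchy--Schwarz inequality. In particular $q(0)\ge1$, and $q$ increases on $[0,\infty)$.

Put $w(0)=1$. For $x>0$ put $w(x)=\min(q(x),2/r)$ and $w(-x)=1/w(x)$. Then $w$ is nondecreasing and $w\le q$ on $\mathbb R$. The score $g=2\log w$ satisfies $|g|\le\log(4/r^2)\le L$, $Qe^{g/2}\le r$ and $Pe^{-g/2}\le r$. Hence $\Psi_{1/2}(g;P,Q)\ge-\log r$, which is the claimed contribution of item $j$.

(2) Each $\zeta=\zeta_{jkl}$ is concave and nonnegative on $(0,1)$. Therefore
\begin{equation}\label{zeta}
\zeta(t)\le2\zeta(1/2)\le2\Lambda,\qquad h_{jkl}^2=2(1-e^{-\zeta(1/2)})\le2\zeta(1/2).
\end{equation}
Let $\epsilon=(2\Lambda+\log L)/L$. We may assume $\epsilon<1/2$, since otherwise the claim is trivial. Let $t\in[\epsilon,1-\epsilon]$. Write $p,q$ for the densities, and take the monotone score $g=\mathrm{clip}_L\log(p/q)$.

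The function $(1-t)pe^{-tg}+tqe^{(1-t)g}$ equals $p^{1-t}q^t$ where there is no clipping. Elsewhere it is at most $e^{-\epsilon L}\max(p,q)\le3e^{-\epsilon L}(\sqrt p-\sqrt q)^2$. By concavity of the logarithm,
\[
\Psi_t(g;P,Q)\ge-\log\big(e^{-\zeta(t)}+3e^{-\epsilon L}h_{jkl}^2\big)\ge\zeta(t)-6\zeta(1/2)/L .
\]
Now sum over $j$. By concavity and nonnegativity, the maximum of $\sum_j\zeta_{jkl}$ on $[\epsilon,1-\epsilon]$ is at least $1-2\epsilon$ times its supremum. The claim follows.\qed

\subsection{Proof of Theorem \ref{main}}
Let $F_k$ be the measure on $\Omega$ that equals $F_{jk}$ on item $j$. Put $\nu_u=\sum_iu_iF_{\ell(i)}$ and $\nu_S=\nu_{1_S}$. Let $D_{kl}=D(F_k,F_l)$ and $\Dm=\min_{k\ne l}D_{kl}$.

We first show that $\hat\nu_u$ is close to $\nu_u$ for all $u$ at once. On that event we analyze Algorithm \ref{split} deterministically. We then bound the error of the final comparisons.

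\begin{lem}\label{D}
$D$ is symmetric, positively homogeneous and jointly subadditive, and the supremum in (\ref{Ddef}) may be restricted to $|\phi|\le1$. If $\phi$ is monotone, $|\phi|\le b$ and $D=D(\mu,\nu)$, then
\begin{gather}
|(\mu-\nu)\phi|\le\sqrt{D\,(\mu+\nu)\phi^2},\label{D1}\\
\nu\phi^2\le2\mu\phi^2+3b^2D,\qquad|(\mu-\nu)\phi|\le2\sqrt{D\,\mu\phi^2}+2bD.\label{D2}
\end{gather}
Moreover,
\begin{equation}\label{D3}
D(\mu,\mu')\le8D(\mu,\nu)+8D(\nu,\mu').
\end{equation}
\end{lem}
\begin{proof}
The first three properties are immediate. For $p,q\ge0$ the concave function $y\mapsto2(p-q)y-(p+q)y^2$ has a maximizer in $[-1,1]$, so clipping $\phi$ does not decrease the objective. Optimizing over real multiples of $\phi$ gives (\ref{D1}).

For (\ref{D2}) we may take $b=1$. Each $\psi=\phi_\pm^2$ is monotone with $\psi^2\le\psi$. Thus
\[
(\nu-\mu)\psi\le\sqrt{D(\mu+\nu)\psi}\le\tfrac34D+\tfrac13(\mu+\nu)\psi,
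\]
that is, $\nu\psi\le2\mu\psi+\frac98D$. Adding the two cases gives the first inequality, and inserting it in (\ref{D1}) gives the second.

For (\ref{D3}), let $|\phi|\le1$, $x=D(\mu,\nu)+D(\nu,\mu')$ and $V=(\mu+\mu')\phi^2$. By (\ref{D2}), $(\mu-\mu')\phi\le2\sqrt{xV}+2x$. Hence $2(\mu-\mu')\phi-V\le8x$.
\end{proof}

\begin{lem}\label{conc}
Let $W=C_W(N+J\log N+JL)$ for a large absolute constant $C_W\ge1$. For every $\mathcal F$, the event
\[
\mathcal E=\{D(\hat\nu_u,\nu_u)\le W\text{ for all }u\in[0,1]^N\}
\]
has probability at least $1-e^{-JL}$.
\end{lem}
\begin{proof}
By convexity it suffices to treat $u=1_T$. Fix $T$ and $j$, and let $\hat\nu,\nu$ be the parts of $\hat\nu_T,\nu_T$ on item $j$. Writing $\phi=\phi_+-\phi_-$ gives $D(\hat\nu,\nu)\le X^\downarrow+X^\uparrow$, where
\[
X^\downarrow=\sup\{2|(\hat\nu-\nu)\psi|-\nu\psi^2:\ \psi:\mathbb R\to[0,1]\text{ nonincreasing}\},
\]
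and $X^\uparrow$ is the analogue for nondecreasing $\psi$. We claim that $\E e^{cX^\downarrow}\le N^C$. The same then holds for $X^\uparrow$ by reflection. The lemma follows from the Cauchy--Schwarz inequality, independence across items, Markov's inequality, and a union bound over the $2^N$ sets $T$.

We use Poissonization. For $i\in T$, take an i.i.d.\ sequence from $F_{j\ell(i)}$ whose first term is $R(i,j)$, and keep an independent Poisson$(1)$ number of its initial terms. The kept points form a Poisson process $\Pi$ with intensity $\nu$, and
\[
\E[\Pi-\nu\mid R]=(1-e^{-1})(\hat\nu-\nu).
\]
By Jensen's inequality, $\E e^{cX^\downarrow}\le\E e^{cX}$, where $X=\sup_\psi\{4|(\Pi-\nu)\psi|-\nu\psi^2\}$. By the quantile transformation, it suffices to bound $X$ when $\Pi$ has unit rate on $(0,N]$ and $\nu$ is Lebesgue measure.

Let $B_0=(0,1]$ and $B_r=(2^{r-1},2^r]$ for $1\le r\le\lceil\log_2N\rceil$. Extend $\Pi$ to these blocks and extend $\psi$ by zero. Let $V_r$ be the supremum of $|(\Pi-\nu)(B)|$ over initial subintervals $B$ of $B_r$. Put $\psi_0=1$ and $\psi_r=\psi(2^{r-1})$ for $r\ge1$. Integrating over the level sets of $\psi$ gives $|(\Pi-\nu)(\psi1_{B_r})|\le\psi_rV_r$. Monotonicity gives $\nu\psi^2\ge\sum_{r\ge1}\psi_r^2|B_r|/2$. Therefore
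\[
X\le\tfrac12+\sum_{r\ge0}\xi_r,\qquad\xi_r=\min(4V_r,\ 8V_r^2/|B_r|).
\]
The $\xi_r$ are independent. The maximal Bernstein inequality
\[
\mathbb P(V_r\ge y)\le2\exp\big(-y^2/(2|B_r|+2y/3)\big)
\]
gives $\mathbb P(\xi_r\ge x)\le2e^{-cx}$. There are $O(\log N)$ blocks, so the claim follows.
\end{proof}

\begin{lem}\label{signal}
We have $\Dm\ge H_1/8$, $\Dm\ge\beta H_2$, and $\Dm/8\le I_L\le JL/2$.
\end{lem}
\begin{proof}
Fix $k\ne l$. Suppose that the variances are finite, and let $\alpha=\sum_j\delta_{jkl}^2/v_j$. For $b\ge1$ put
\begin{equation}\label{phi1}
\phi(j,x)=\mathrm{clip}_b\big(\delta_{jkl}(x-\Theta(j,l))/v_j\big).
\end{equation}
We have $\int(x-\Theta(j,l))^2dF_{jk'}\le v_j$ for every class $k'$, and $|z-\mathrm{clip}_bz|\le z^2/4$. Hence
\begin{equation}\label{phi1b}
(F_k-F_l)\phi\ge\alpha/2,\qquad F_{k'}\phi^2\le\alpha\quad\text{for all }k'.
\end{equation}
By (\ref{D1}), $D_{kl}\ge\alpha/8$.

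Under MLR, the function
\begin{equation}\label{phi2}
\phi=d(F_k-F_l)/d(F_k+F_l)
\end{equation}
is monotone and maximizes the integrand of (\ref{Ddef}) pointwise. Thus $D_{kl}=(F_k-F_l)\phi=(F_k+F_l)\phi^2\ge\sum_jh_{jkl}^2$.

For $|g|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
\[
8\Psi_{1/2}(g;P,Q)\ge2(P-Q)g-(P+Q)g^2 .
\]
So $I_L\ge\Dm/8$. Finally, $\Psi_t(g;P,Q)\le2t(1-t)L\le L/2$ when $|g|\le L$.
\end{proof}

For fixed $S$ and $M$, let $O_{ja}=(t_{ja},t_{j,a+1})$. Its two sides are $(-\infty,t_{ja}]$ and $[t_{j,a+1},\infty)$. We view functions of item $j$ as functions on $\Omega$ that vanish on the other items. For a bounded monotone $\phi$, put
\[
b_{ja}=\phi(j,t_{j,a+1})-\phi(j,t_{ja}),\qquad\tilde\phi(j,\cdot)=\phi(j,t_{j0})+\sum_ab_{ja}\chi_{ja}.
\]
The interpolant $\tilde\phi$ is monotone, agrees with $\phi$ at all the $t_{ja}$, and has no larger sup norm.

\begin{lem}\label{ramp}
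Count only the responses of subjects in $S$.
\begin{enumerate}
\item[(1)] $O_{ja}$ contains at most $w_a/M$ responses, and each of its sides contains at least $w_a$. The union of $O_{ja}$ with one of the sides contains at most $2w_a$.
\item[(2)] $\sum_{j,a}b_{ja}^2w_a\le2\hat\nu_S\phi^2$.
\item[(3)] One can choose $\chi_{ja}^\circ\in\{\chi_{ja},\chi_{ja}-1\}$ on item $j$ so that, for all $z$,
\[
\hat\nu_S\Big(\sum_{j,a}z_{ja}\chi^\circ_{ja}/\sqrt{w_a}\Big)^2\le CM\|z\|^2 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(1) For some $b$ we have $q_b\le r_a<r_{a+1}\le q_{b+1}$, so $r_{a+1}-r_a-1\le r_a/M$. By symmetry it is also at most $(s+1-r_{a+1})/M$. The sides contain at least $r_a$ and $s+1-r_{a+1}$ responses. Their unions with $O_{ja}$ contain at most $r_{a+1}-1$ and $s-r_a$ responses. The three claims follow.

(2) On each item, $\phi_+$ is nonnegative and monotone. It dominates the sum over $a$ of its absolute increment across $O_{ja}$ times the indicator of the higher side. Square, drop the cross terms, and use (1). Do the same for $\phi_-$ and add.

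(3) By (1), we can choose $\chi_{ja}^\circ$ to be nonzero on at most $2w_a$ responses. Then
\[
\hat\nu_S|\chi^\circ_{ja}\chi^\circ_{ja'}|\le2\min(w_a,w_{a'}).
\]
Since $q_{b+1}\ge(1+1/M)q_b$, any interval $[w,2w]$ contains at most $M+1$ of the $q_b$. If $w_a=r_a\in[w,2w]$, then either $r_a$ is a $q_b$ in $[w,2w]$, or $s+1-r_a$ is a $q_b$ in $[s/2,s]$. The other case is symmetric, so at most $4(M+1)$ indices have $w_a\in[w,2w]$. Hence the matrix $(\min(w_a,w_{a'})/\sqrt{w_aw_{a'}})$ has row sums at most $CM$, which proves (3).
\end{proof}

We now analyze Algorithm \ref{split} on $U=[N]$ or $U=[N]\setminus\{i\}$. In Lemmas \ref{sep}--\ref{tree} we assume only that $D(\hat\nu_u,\nu_u)\le W$ for all $u\in[0,1]^N$ supported in $U$.

Let $\kappa$ be a sufficiently small absolute constant. In these lemmas the constants $c,C,C_1$ do not depend on $\kappa$. If $C_0$ is large in terms of $\kappa$, Assumption \ref{ass} gives
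\begin{equation}\label{small}
K\beta W\le\kappa^3nH .
\end{equation}
Since $H\le J\le W$, this implies $n\ge\kappa^{-3}$. By Lemma \ref{signal}, $H\le8\Dm$.

For $S\subset U$ and nonempty $G\subset[K]$, write $S_k=S\cap\T_k$ and $S_G=\bigcup_{k\in G}S_k$. Call $(S,G)$ \emph{clean} if, for all $k\in G$,
\[
|S_k|\ge\tfrac34N_k,\qquad\sum_{i\in S\setminus S_G}D_{k\ell(i)}\le\kappa n\Dm .
\]
In that case $|S\setminus S_G|\le\kappa n$. Let $\Delta=\max_{k,l\in G}D_{kl}$, and call $k,l\in G$ \emph{far} if $D_{kl}>10^{-4}\Delta$. For $k\in G$ put $\bar F_k=\hat\nu_{S_k}/|S_k|$, and let $\mu_k$ be the average of the rows of $Y_{S,M}$ over $S_k$. For a clean pair,
\begin{equation}\label{bar}
D(\bar F_k,F_k)\le2W/n,\qquad\bar F_k+\bar F_l\le2\hat\nu_S/n,\qquad F_k+F_l\le2\nu_S/n\qquad(k\ne l\in G).
\end{equation}

\begin{lem}\label{sep}
Let $M=1$ if $H=H_1$, and $M=\lceil\beta/\kappa\rceil\le N$ otherwise. If $(S,G)$ is clean and $k,l$ are far, then $\|\mu_k-\mu_l\|\ge c\sqrt{\kappa MH/N}$.
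\end{lem}
\begin{proof}
In each case we find a number $\alpha\ge\kappa MH/2$ and a bounded monotone $\phi$ with
\begin{equation}\label{goal}
V:=\hat\nu_S\phi^2\le CN\alpha,\qquad(\bar F_k-\bar F_l)\tilde\phi\ge c\alpha .
\end{equation}
This suffices. Indeed, $(\bar F_k-\bar F_l)\tilde\phi$ is the inner product of $\mu_k-\mu_l$ with $(b_{ja}\sqrt{w_a})$, and the latter vector has squared norm at most $2V$ by Lemma \ref{ramp}(2).

\emph{Case $H=H_1$.} Take $\alpha\ge H$ and $\phi$ as in (\ref{phi1}), with $b=\beta/\kappa$. By (\ref{D2}), (\ref{phi1b}) and (\ref{small}),
\[
V\le2N\alpha+3b^2W\le3N\alpha .
\]
Similarly, by (\ref{bar}),
\[
|(\bar F_k-F_k)\phi|\le2\sqrt{2W\alpha/n}+4bW/n\le C\kappa\alpha,
\]
and the same holds for $l$.

On the responses in $S$ to item $j$, the functions $\phi$ and $\tilde\phi$ differ only in the at most two intervals $O_{ja}$ that contain a kink of $\phi$. On one side of such an interval $|\phi|=b$, so $b^2w_a$ is at most the contribution of item $j$ to $V$. The interval holds at most $w_a$ responses, and $|\phi-\tilde\phi|\le2b$. Therefore $\hat\nu_S|\phi-\tilde\phi|\le4V/b$, and (\ref{bar}) gives $(\bar F_k+\bar F_l)|\phi-\tilde\phi|\le24\kappa\alpha$. Together with (\ref{phi1b}) this proves (\ref{goal}).

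\emph{Case $H=H_2>H_1$.} Take $\alpha=\Delta\ge\beta H$ and $\phi$ as in (\ref{phi2}). By (\ref{D2}) and cleanness,
\[
\nu_S\phi^2\le\sum_{i\in S}\big(2F_k\phi^2+3D_{k\ell(i)}\big)\le CN\alpha .
\]
Hence $V\le2\nu_S\phi^2+3W\le CN\alpha$. Next,
\[
(\phi-\tilde\phi)^2\le\psi+4\cdot1\{x\notin[t_{j0},t_{jp}]\},\qquad\psi=\sum_{j,a}b_{ja}^21_{O_{ja}} .
\]
The indicators of $x<t_{j0}$ and of $x>t_{jp}$ are monotone and have $\hat\nu_S$-integral zero. By (\ref{D2}), each has $\nu_S$-integral at most $3W$.

By Lemma \ref{ramp}, $\hat\nu_S\psi\le2V/M$. Also, each $1_{O_{ja}}$ is the difference of the indicators of two half-lines that hold at most $2w_a$ responses each. Group these half-lines by direction and by sign. This writes $\psi$ as a signed sum of four monotone functions with values in $[0,4]$, and the square of each has $\hat\nu_S$-integral at most $16V$. Applying (\ref{D2}) to each of them and using (\ref{small}) yields
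\[
\nu_S(\phi-\tilde\phi)^2\le C\big(V/M+\sqrt{WV}+W\big)\le C\kappa n\alpha .
\]
By (\ref{bar}), $(F_k+F_l)(\phi-\tilde\phi)^2\le C\kappa\alpha$, and so $(F_k+F_l)\tilde\phi^2\le C\alpha$. By (\ref{phi2}) and the Cauchy--Schwarz inequality,
\[
(F_k-F_l)\tilde\phi=D_{kl}-(F_k+F_l)\big(\phi(\phi-\tilde\phi)\big)\ge(10^{-4}-C\sqrt\kappa)\alpha .
\]
By (\ref{D2}) and (\ref{bar}), replacing $F_k,F_l$ by $\bar F_k,\bar F_l$ costs at most $C\kappa\alpha$. This proves (\ref{goal}).
\end{proof}

We record one property of candidates. Let $(S,G)$ be clean, let $u$ be a candidate, and let $k\in G$. Let $\bar\nu_u$ be obtained from $\nu_u$ by replacing $F_{\ell(i)}$ with $F_k$ for every $i\notin S_G$. It is a convex combination of the $F_l$ with $l\in G$. Since $u_i\le4/n$, we have $D(\hat\nu_u,\nu_u)\le4W/n$ and, by subadditivity, $D(\nu_u,\bar\nu_u)\le4\kappa\Dm$. By (\ref{D3}) and (\ref{small}),
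\begin{equation}\label{cand}
D(\hat\nu_u,\bar\nu_u)\le C\kappa\Dm,\qquad D(\hat\nu_u,F_k)\le8\sum_{i\in S_G}u_iD_{k\ell(i)}+C\kappa\Dm .
\end{equation}

\begin{lem}\label{lambda}
Let $(S,G)$ be clean. Then $S$ has candidates. If $|G|=1$, then $\lambda(S)\le C\kappa\Dm$. If $|G|\ge2$, then $\Delta/100\le\lambda(S)\le C\Delta$.
\end{lem}
\begin{proof}
The matrix $A^*=\sum_{k\in G}1_{S_k}1_{S_k}'/|S_k|$ belongs to $\mathcal A_S$. Any $A\in\mathcal A_S$ has at most $n/4$ rows with sum below $1/2$. So at least $n/2$ rows of each $S_k$ give candidates. The upper bounds follow from (\ref{cand}) and (\ref{D3}). For the lower bound, take $M$ from Lemma \ref{sep}.

\emph{Noise.} Let $E=\mathcal L_{A^*}Y$. Its $i$-th row is $Y(i,:)-\mu_{\ell(i)}$ for $i\in S_G$, and zero otherwise. Fix a unit vector $z$, and let $T=\{i:(Ez)_i>0\}$ and $u=A^*1_T$. The entries of $Ez$ sum to zero, so
\[
\|Ez\|_1=2(\hat\nu_T-\hat\nu_u)\psi,\qquad\psi=\sum_{j,a}z_{ja}\chi_{ja}^\circ/\sqrt{w_a}.
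\]
Since $\nu_u=\nu_T$, (\ref{D3}) gives $D(\hat\nu_T,\hat\nu_u)\le16W$. Also $\hat\nu_T+\hat\nu_u\le2\hat\nu_S$. Splitting $z$ into its positive and negative parts writes $\psi$ as a difference of two monotone functions. By (\ref{D1}) and Lemma \ref{ramp}(3),
\[
\|E\|_{2\to1}\le C\sqrt{MW}.
\]

\emph{Weight between far classes.} Let $A$ satisfy (\ref{sdp}). The $\ell_1$ operator norm of $\mathcal L_A$ is at most $2$, so $\|\mathcal L_A(Y-E)\|_{2\to1}\le C\sqrt{MW}$. Fix $k\in G$ and a vector $z$. Put $x=(Y-E)z$ and $e_i=\mathrm{sign}(x_i-\langle\mu_k,z\rangle)$, which is zero on $S_k$. All terms of
\[
e'\mathcal L_Ax=\tfrac12\sum_{i,i'}A(i,i')(e_i-e_{i'})(x_i-x_{i'})
\]
are nonnegative. Let $a_{kl}$ be the sum of $A$ over $S_k\times S_l$. Keeping only the terms between $S_k$ and the other $S_l$, we get
\[
\sum_{l\in G}a_{kl}|\langle\mu_k-\mu_l,z\rangle|\le\|\mathcal L_Ax\|_1\le C\sqrt{MW}\,\|z\| .
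\]
Averaging over a standard Gaussian $z$ in the span of the $\mu_l$ gives $\sum_la_{kl}\|\mu_k-\mu_l\|\le C\sqrt{KMW}$. By Lemma \ref{sep} and (\ref{small}),
\[
\sum_{l\text{ far from }k}a_{kl}\le C\sqrt{KWN/(\kappa H)}\le C\kappa n .
\]

\emph{Conclusion.} Among the at least $n/2$ candidates coming from rows in $S_k$, some $u^k$ puts mass at most $C\kappa$ on the classes far from $k$. By (\ref{cand}), $D(\hat\nu_{u^k},F_k)\le9\cdot10^{-4}\Delta$. Choose $k,l$ with $D_{kl}=\Delta$ and apply (\ref{D3}) twice. This gives $\Delta\le64\lambda(S)+72\cdot9\cdot10^{-4}\Delta$, so $\lambda(S)\ge\Delta/100$.
\end{proof}

\begin{lem}\label{tree}
The parts returned by Algorithm \ref{split} can be numbered $S^1,\dots,S^K$ so that each $(S^k,\{k\})$ is clean and $\hat F_k=\hat\nu_{S^k}/|S^k|$ satisfies $D(\hat F_k,F_k)\le CK\beta W/n$.
\end{lem}
\begin{proof}
We first study one split of a clean pair $(S,G)$ with $|G|\ge2$. Let $u,\tilde u,\phi$ be as in the algorithm.

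\emph{The scores.} Since $\phi$ is optimal among its multiples,
\[
(\hat\nu_u-\hat\nu_{\tilde u})\phi=(\hat\nu_u+\hat\nu_{\tilde u})\phi^2=\lambda(S).
\]
By (\ref{D2}), (\ref{cand}) and Lemma \ref{lambda}, $F_k\phi^2\le C\Delta$ for $k\in G$. For the same reasons $|(\hat\nu_u-\bar\nu_u)\phi|\le C\sqrt\kappa\Delta$, and likewise for $\tilde u$. Hence the numbers $\bar y_k=F_k\phi$, $k\in G$, have range at least $\Delta/200$.

For $0<\eta\le\Delta$, let $T$ be the set of $i\in S_G$ with $y_i-\bar y_{\ell(i)}>\eta$. By (\ref{D2}),
\[
|T|\eta\le(\hat\nu_T-\nu_T)\phi\le C\sqrt{W|T|\Delta}+2W,
\]
so $|T|\le CW\Delta/\eta^2$. The same holds for deviations of the other sign. For $m\in[n/2,N]$ define
\[
\eta_m=10^{-4}\Delta\sqrt{n/(Km)},\qquad T_m=\{i\in S_G:|y_i-\bar y_{\ell(i)}|>\eta_m\}.
\]
With an absolute constant $C_1$, and by (\ref{small}),
\begin{equation}\label{dev}
|T_m|\le\frac{C_1KWm}{n\Delta}\le\kappa n .
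\end{equation}

\emph{A good interval exists.} Sort the $\bar y_k$. The $a$-th gap has at least $r=\min(a,|G|-a)$ classes on each side, and the sum of $r^{-1/2}$ over the gaps is at most $3\sqrt K$. So some gap has length at least $\Delta/(600\sqrt{Kr})$. Since $r\le\beta$, a quarter of this length exceeds $\eta_N$. Thus the open middle half of the gap contains only scores of subjects in $T_N\cup(S\setminus S_G)$, at most $2\kappa n$ of them. Each of its sides contains at least $3rn/4-\kappa n\ge rn/2$ scores. This interval is admissible, and its criterion is at least $\Delta\sqrt{n/K}/1700$.

\emph{The chosen interval is good.} Let $m$ be the smaller side count of the chosen interval. By the last bound, its length is at least $5\eta_m$. No $\bar y_k$ is within $\eta_m$ of its midpoint, since otherwise it would contain at least $3n/4-\kappa n>n/4$ scores. So the midpoint divides $G$ into two groups, and every subject of $S_G\setminus T_m$ goes with its class. Both groups are nonempty, because each side holds more than $2\kappa n$ scores. Each new part has size at most $|S|-m$.

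\emph{Induction.} Let $\theta(S)=C_1KW(N-|S|)/n$. We claim that the current parts $S$ always correspond to groups $G$ that partition $[K]$, and that for $k\in G$,
\begin{equation}\label{inv}
\sum_{i\in S\setminus S_G}D_{k\ell(i)}\le\theta(S),\qquad|\T_k\setminus S|\le1+\theta(S)/\Dm .
\end{equation}
This holds for $(U,[K])$. By (\ref{small}), $\theta(S)\le C_1K\beta W\le\kappa n\Dm$, so (\ref{inv}) implies that all pairs are clean. While there are fewer than $K$ parts, some group has two or more classes, and by Lemma \ref{lambda} the algorithm selects such a group. By (\ref{dev}), the split increases the two left sides of (\ref{inv}) by at most $C_1KWm/n$ and $C_1KWm/(n\Dm)$. It increases $\theta$ by at least $C_1KWm/n$. This proves the claim.

At the end every group is a single class. Subadditivity gives $D(\nu_{S^k},|S^k|F_k)\le\theta(S^k)$. By (\ref{D3}), $D(\hat F_k,F_k)\le8(W+\theta(S^k))/|S^k|\le CK\beta W/n$.
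\end{proof}

The last lemma shows that closeness in $D$ is enough to transfer Chernoff bounds.
\begin{lem}\label{stab}
Let $P,P'$ be distributions on $\mathbb R$, let $g$ be monotone with $|g|\le L$, and let $0<\epsilon\le1/2$. Then
\[
\log Pe^{(1-\epsilon)g}\le(1-\epsilon)\log P'e^g+3e^{2L}D(P,P')/\epsilon .
\]
\end{lem}
\begin{proof}
Let $b=e^{2L}$, $p=1/(1-\epsilon)\in(1,2]$ and $\psi=(e^g/P'e^g)^{1-\epsilon}-1$. Then $\psi$ is monotone and $0<1+\psi\le b$. By Taylor's formula,
\[
(1+\psi)^p\ge1+p\psi+\frac{p\epsilon}{2b}\psi^2 .
\]
The left side has $P'$-integral $1$, so $P'\psi\le-\epsilon P'\psi^2/(2b)$. With $D=D(P,P')$, (\ref{D2}) gives
\[
P\psi\le-\frac\epsilon{2b}P'\psi^2+2\sqrt{D\,P'\psi^2}+2bD\le\frac{2bD}\epsilon+2bD\le\frac{3bD}\epsilon .
\]
Now use $\log(1+P\psi)\le P\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{signal} gives $I_L\ge H/64$. So $\epsilon=\sqrt{\omega/I_L}$ is at most $1/2$.

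Fix $i$, and let $\mathcal E_i\supset\mathcal E$ be the event of Lemma \ref{conc} restricted to $u_i=0$. Condition on the responses of the other subjects, and suppose that $\mathcal E_i$ holds. The parts computed on $[N]\setminus\{i\}$ and their tests are then fixed, and $R(i,:)$ keeps its distribution. By Lemma \ref{tree},
\[
r:=3e^{2L}\max_kD(\hat F_k,F_k)/\epsilon\le C\omega/\epsilon .
\]

Consider the comparison of $\hat F_k$ with $\hat F_l$. Let $t,g_j,a,b$ be its output and put $\hat I=(1-t)a+tb$. For any $t'\in[0,1]$ and any monotone $g_j'$ bounded by $L$, Lemma \ref{stab} gives
\[
\sum_j\Psi_{t'}\big((1-\epsilon)g'_j;\hat F_{jk},\hat F_{jl}\big)\ge(1-\epsilon)\sum_j\Psi_{t'}(g'_j;F_{jk},F_{jl})-r .
\]
Hence $\hat I\ge(1-\epsilon)I_L-r-1$.

We now use Lemma \ref{stab} with the true and empirical distributions exchanged. If $\ell(i)=k$, then by Markov's inequality the comparison is wrong with probability at most
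\[
e^{(1-\epsilon)t(a-b)}\prod_jF_{jk}e^{-(1-\epsilon)tg_j}\le e^{(1-\epsilon)(t(a-b)-a)+r}=e^{-(1-\epsilon)\hat I+r}.
\]
If $\ell(i)=l$, it is wrong with probability at most
\[
e^{-(1-\epsilon)(1-t)(a-b)}\prod_jF_{jl}e^{(1-\epsilon)(1-t)g_j}\le e^{-(1-\epsilon)\hat I+r}.
\]
Both bounds are at most $\exp(-(1-2\epsilon)I_L+2r+1)\le\exp(-I_L+C\sqrt{\omega I_L})$.

On $\mathcal E$, Lemma \ref{tree} applies to all $N+1$ runs. Two parts from different runs share at least $n/2$ subjects if they represent the same class, and at most $2\kappa n$ otherwise. So the alignment is correct, and $i$ is misclassified only if its own class loses a comparison. Moreover, $\mathbb P(\mathcal E^c)\le e^{-JL}\le e^{-I_L}$. Thus the expected number of misclassified subjects is at most
\[
NK\exp\big(-I_L+C\sqrt{\omega I_L}\big).
\]
The error $\hat f$ is at most this count divided by $n$, and $\log(K\beta)\le\sqrt{\omega I_L}$. This gives the bound on $\E\hat f$, and $\varepsilon\le e^{-I_L/2}$ holds for large $C_0$. Exact recovery follows from Markov's inequality. When $\hat Z=Z\mathcal P$, we have $\hat\Theta=\Theta^{\rm or}\mathcal P$ by definition.
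\end{proof}

\subsection{Proofs of Corollaries \ref{cor1}--\ref{cor3}}
The lower bounds use two standard tools: a change of measure in the manner of Shannon, Gallager and Berlekamp \cite{SGB}, and a reduction to testing as in \cite{Dr}. We give the proofs in the form that we need.

\begin{lem}\label{sgb}
Let $P=\bigotimes_jF_{jk}$ and $Q=\bigotimes_jF_{jl}$. Suppose that $\zeta_{jkl}(1/2)\le\Lambda_0$ for all $j$, and let $I=\sup_t\sum_j\zeta_{jkl}(t)$. For $0<\epsilon<1/2$,
\[
\int\min(dP,dQ)\ge\exp\big(-(1+2\epsilon)I-C_{\epsilon,\Lambda_0}\sqrt I\big).
\]
\end{lem}
\begin{proof}
Let $t$ maximize $\zeta=\sum_j\zeta_{jkl}$ on $[\epsilon,1-\epsilon]$. Write $p,q$ for the densities. Under the product distribution proportional to $p^{1-t}q^t$, the variable $X=\log(q/p)$ has mean $-\zeta'(t)$. We have $y^t\log^2y\le C_\epsilon(\sqrt y-1)^2$ for all $y>0$. By (\ref{zeta}), therefore,
\[
\mathrm{Var}X\le C_\epsilon e^{2\Lambda_0}\sum_jh_{jkl}^2\le C_{\epsilon,\Lambda_0}I .
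\]
Let $\varphi(x)=\max(tx,-(1-t)x)$, which is $1$-Lipschitz. By Jensen's inequality,
\[
\int\min(p,q)=e^{-\zeta(t)}\E e^{-\varphi(X)}\ge\exp\big(-I-\varphi(-\zeta'(t))-\sqrt{\mathrm{Var}X}\big).
\]
If $t$ is interior, then $\zeta'(t)=0$. If $t=\epsilon$, concavity and nonnegativity give $0\le-\zeta'(t)\le I/(1-\epsilon)$, so $\varphi(-\zeta'(t))\le2\epsilon I$. The case $t=1-\epsilon$ is symmetric.
\end{proof}

For the reduction, fix $k\ne l$. Give $n$ free subjects independent uniform labels in $\{k,l\}$. Fix the other labels so that each class has at least $n$ fixed members. Put any independent prior on $\mathcal F$.

Let $\mathrm{dist}$ be the Hamming distance between labelings, minimized over permutations of the classes. Then $\hat f\ge2\,\mathrm{dist}(\hat Z,Z)/N$. Between two labelings in our family, the identity permutation is optimal. So if $\check Z$ is a member of the family closest to $\hat Z$, the number of free subjects on which $\check Z$ is wrong is at most $2\,\mathrm{dist}(\hat Z,Z)\le N\hat f$. Revealing all other labels can only help in guessing one label. Therefore
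\begin{equation}\label{bayes}
\E\hat f\ge\frac1{2\beta}\,\E\int\min(d\bar P,d\bar Q).
\end{equation}
Here $\bar P$ and $\bar Q$ are the distributions of the responses of a free subject under labels $k$ and $l$, given the labels and responses of all the others.

\begin{proof}[Proof of Corollary \ref{cor1}]
We have $H_1\ge2\sigma_K^2(\Theta)/(\gamma+4\rho^2)\gtrsim\rho^2J/(\gamma+\rho^2)$. Since $KN_{\max}\ge N$, the hypothesis gives
\[
H_1\gg K\beta^2(1+J/N)\log(N+J).
\]
So Assumption \ref{ass} holds and $N\varepsilon\le Ne^{-H_1/128}=o((N+J)^{-3})$. The rate for $\hat\Theta$ follows from $\E\|\Theta^{\rm or}-\Theta\|_F^2\le\gamma JK/N_{\min}$ and $\|\Theta\|_F\gtrsim\rho\sqrt J$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Uniformly over $\mathcal V(\Theta,\gamma)$ we have $H_1\gtrsim d^2/\gamma\ge8I_{\rm var}$. Fix $L\ge2$ with $e^L\ge4+\max\delta_{jkl}^2/\gamma$. Proposition \ref{info}(1) gives $I_L\ge I_{\rm var}\gg\omega$, and Theorem \ref{main} gives the upper bound.

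For the lower bound, let $k,l$ attain the minimum in $I_{\rm var}$. Let $F_{jk}$ and $F_{jl}$ be the distributions with the prescribed means on the two points
\[
\tfrac12(\Theta(j,k)+\Theta(j,l))\pm\sqrt{\gamma+\delta_{jkl}^2/4}.
\]
Both have variance $\gamma$. They are mirror images, so $\zeta_{jkl}$ is largest at $t=1/2$, where it equals $\frac12\log(1+\delta_{jkl}^2/(4\gamma))=O(1)$. Choose the other classes arbitrarily within $\mathcal V(\Theta,\gamma)$. Apply (\ref{bayes}) and Lemma \ref{sgb}, note that $\log\beta=o(I_{\rm var})$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
By (\ref{zeta}) and $\Lambda=O(1)$, we have $\beta H_2\gtrsim I^*$. So Assumption \ref{ass} holds. Proposition \ref{info}(2) gives $I_L\ge(1-o(1))I^*$, and Theorem \ref{main} gives the upper bound. The lower bound follows from (\ref{bayes}) and Lemma \ref{sgb} as above.
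\end{proof}

\subsection{Proof of Theorem \ref{lower}}
The idea is that a monotone likelihood ratio can hide one unknown bit at each of about $\log N$ scales in the tails.

Let $m=\lfloor\frac14\log_4N\rfloor$ and $\theta^2=(1+\eta)\,2I/(5Jm)$, where $\eta\in(0,1)$ is chosen below. Then $N\theta^2\le CA_0$ and $4^m\theta\to0$. For $\xi\in[1,2]^{J\times m}$, define distributions on $\{-m,\dots,m\}$ by
\[
F_{j1}(\{\pm r\})=16^{-r}(1\pm4^r\theta\xi_{jr}),\qquad F_{j2}(\{\pm r\})=16^{-r}(1\mp4^r\theta\xi_{jr}),\qquad r\in[m],
\]
with the remaining mass at $0$. Since $4^r\xi_{jr}$ increases in $r$, these distributions have MLR. By symmetry, each $\zeta_{j12}$ is largest at $1/2$, and
\[
1-e^{-\zeta_{j12}(1/2)}=2\sum_r16^{-r}\Big(1-\sqrt{1-16^r\theta^2\xi_{jr}^2}\Big).
\]
Hence, uniformly in $\xi$, we have $\Lambda\to0$ and
\begin{equation}\label{Ixi}
\theta^2\sum_{j,r}\xi_{jr}^2\le I^*(\xi)\le(1+o(1))\,\theta^2\sum_{j,r}\xi_{jr}^2 .
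\end{equation}

Let the $\xi_{jr}$ be independent and uniform on $\{1,2\}$, so that $\E\xi_{jr}^2=5/2$. Condition on the labels and responses of all subjects but one. The posterior factorizes over the items, and $F_{jk}$ is affine in $\xi$. So $\bar P$ and $\bar Q$ in (\ref{bayes}) are product distributions of the above form, with $\xi$ replaced by its posterior mean $\bar\xi$.

We bound the expected posterior variance of $\xi_{jr}$ from below. Revealing the other entries of $\xi$ can only decrease it. The data then follow one of two densities $p_1,p_2$. Their Kullback--Leibler divergence is at most $4N\theta^2$, because the $\chi^2$ divergence per subject is at most $4\theta^2$. The Bretagnolle--Huber inequality $\int\min(p_1,p_2)\ge\frac12e^{-\mathrm{KL}}$ \cite[Lemma 2.6]{Ts} shows that the expected posterior variance is at least
\[
\frac12\int\frac{p_1p_2}{p_1+p_2}\ge\frac18e^{-4N\theta^2}\ge c_1,
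\]
where $c_1\in(0,1)$ depends only on $A_0$. Thus $\E\bar\xi_{jr}^2\le5/2-c_1$.

Take $\eta=c_1/5$. By (\ref{Ixi}),
\[
\E I^*(\bar\xi)\le(1+o(1))(1+\eta)(1-2\eta)I\le(1-\eta+o(1))I .
\]
Now apply (\ref{bayes}), Lemma \ref{sgb} with $\epsilon=\eta/8$, and Jensen's inequality. Eventually the Bayes risk of every estimator is at least $\exp(-(1-\eta/2)I)$.

It remains to restrict the prior to $\mathcal C(I)$. By (\ref{Ixi}) and Hoeffding's inequality, $I^*(\xi)<I$ has prior probability at most $e^{-c\eta^2Jm}$. This is $o(e^{-I})$, because $Jm\ge cNI/A_0$. Since $\hat f\le\beta\le4$, removing this event leaves a risk of at least $\exp(-(1-\eta/4)I)$ for large $N$.\qed

\end{document}
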